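\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Facility Location Mechanisms for Envy Ratio in Euclidean Balls:\\ Tight Bounds in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The envy ratio of a facility location is the largest ratio between the utilities of two agents. The mechanisms that Aziz, Guo, Lam and Zhou designed for this objective on a line never read the agents' reports. We ask how much any strategyproof mechanism can gain by reading them, when $n$ agents and the facility lie in a $d$-dimensional Euclidean ball and utility is diameter minus distance. As $n,d\to\infty$, the optimal approximation ratio of randomized mechanisms that are strategyproof in expectation tends to $5/3$ if $\log n=o(d)$, and to $2$ if $n\ge(5/4)^d$. In both regimes, a mechanism that ignores the reports attains the limit. The lower bounds follow from a theorem that involves no objective. Fix any finite configuration containing the center of the ball. If $n$ and $d$ are large enough, then on some slightly perturbed, rotated copy of it, any given strategyproof mechanism places the facility almost orthogonally to the whole configuration. For mechanisms with a prediction, in every dimension $d\ge2$, we determine the exact deterministic consistency--robustness trade-off as $n\to\infty$. We also show that for $n\ge4$ and robustness $\beta\ge2$, the best randomized consistency is $1+\Theta(1/\beta)$.
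\end{abstract}

\section{Introduction}
In the facility location problem, a planner collects the locations of some agents and chooses one site to serve them all. The same model describes the choice of a policy or a budget, with one coordinate for each issue, so the number of dimensions can be large. Every agent wants the outcome to be near her and may lie to bring it closer. A mechanism is \emph{strategyproof} if lying never pays.

A planner may also want the outcome to be equitable. The \emph{envy ratio} of Ding et al.~\cite{DLC} measures this by dividing the highest utility by the lowest. On an interval, they showed that no deterministic strategyproof mechanism improves on the $2$-approximation obtained by always choosing the center. Aziz, Guo, Lam and Zhou~\cite{AGLZ} lowered the ratio to about $1.8944$ with a lottery over three fixed points, and proved a lower bound of $1.12579$ for randomized mechanisms. They also designed mechanisms that use a prediction of the optimal location. Such a mechanism is judged by its \emph{consistency}, the ratio when the prediction is right, and its \emph{robustness}, the ratio for arbitrary predictions. They left open the problem of finding lower bounds for randomized mechanisms with predictions.

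All the mechanisms of \cite{AGLZ} are \emph{constant}: their output may depend on the prediction and on coin flips, but never on the reports. This makes them strategyproof for a trivial reason, and it seems wasteful. Randomized strategyproof mechanisms form a large class with no known characterization, and one would expect some of them to find an equitable site by looking at where the agents are. We show that, in a high-dimensional ball and for two wide ranges of the number of agents, asymptotically none of them does better than a constant mechanism.

\subsection{Our Results}
Agents and facility lie in the unit ball of $\R^d$. The case $d=1$ is the model of \cite{DLC,AGLZ}. Our results are as follows.

1. Our main result is an \emph{orthogonality theorem} for all mechanisms that are strategyproof in expectation (Theorem~\ref{thm:main}). Fix a finite set $K$ containing the origin, and let $n$ and $d$ be large enough. For every such mechanism, there is a profile close to a rotated copy of $K$ on which the facility is nearly orthogonal to that copy. On this profile the mechanism can choose how far to move from the center, but it cannot move towards the agents or away from them. We do not assume anonymity, unanimity or continuity.

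2. We determine the optimal randomized approximation ratio for envy ratio in two asymptotic regimes (Theorem~\ref{thm:tight}). If $n\to\infty$ and $\log n=o(d)$, it tends to $\frac53$, which is attained by a uniformly random point at distance $\frac34$ from the center. If $d\to\infty$ and $n\ge(5/4)^d$, it tends to $2$, which is attained by the center. The condition $\log n=o(d)$ is necessary for the limit $\frac53$. Deterministic mechanisms have optimal ratio $2$ for all $n\ge2$ and all $d$.

3. In the regime $n\to\infty$, $\log n=o(d)$, we find the optimal guarantee for every continuous monotone inequality index of the smallest and largest distance (Corollary~\ref{cor:index}). A constant mechanism is again asymptotically optimal. For minimax envy, the optimal additive error tends to $\sqrt2-1$.

4. For deterministic mechanisms with a prediction, every $d\ge2$ and every robustness $\beta\ge2$, the optimal consistency as $n\to\infty$ is
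\begin{equation}\label{eq:gamma}
\Gamma(\beta)=\Bigl(1-\sqrt{2(\beta-1)/\beta^3}\Bigr)^{-1}.
\end{equation}
It is attained by projecting the prediction onto a smaller ball (Theorems~\ref{thm:bbm} and~\ref{thm:detlb}).

5. For $d\ge2$ and $n\ge4$, every randomized strategyproof mechanism with consistency $\gamma$ and finite robustness $\beta$ has $(\gamma-1)\beta\ge\frac1{64}$ (Theorem~\ref{thm:randpred}). For $\beta\ge2$, this is tight up to the constant.

We do not close the gap for randomized mechanisms on the line. Proofs that are sketched or omitted in the main text appear in full in the appendix.

\subsection{Related Work}
\paragraph{Fairness in Facility Location Mechanism Design}
Approximate mechanism design without money begins with Procaccia and Tennenholtz~\cite{PT}. Equity objectives studied on the line include minimax envy~\cite{CFT}, the Gini index~\cite{Walsh}, and the envy ratio for one facility~\cite{DLC,AGLZ} or several~\cite{Liu}. We know of no earlier bounds for the envy ratio in dimension two or more.

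\paragraph{Randomized Mechanisms in High Dimension}
The closest work concerns the maximum cost. Alon et al.~\cite{AFPT} proved a lower bound of $2-o(1)$ on trees by repeatedly splitting a group of co-located agents. In $\R^d$, Gomes et al.~\cite{GKSS} proved a bound tending to $1+1/\sqrt2$. Hastings and Ivkov~\cite{HI}, Barak and Talgam-Cohen~\cite{BT}, and Nguyen, Perotin and Simon~\cite{NPS} reached $2-o(1)$ as $n,d\to\infty$. We borrow from \cite{HI,BT} the idea of using a fresh orthogonal direction in each round, together with an averaging estimate for such directions. Orthogonal noise also appears in the two-agent mechanism of~\cite{GKSS}.

Those lower bounds build a special profile in which some agent is far from the facility. This does not bound envy, because the facility may be equally far from everyone. Our theorem instead controls the \emph{position} of the facility, and does so near an arbitrary prescribed configuration containing the center. Its proof rests on a different construction, which repeatedly doubles the configuration.

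\paragraph{Facility Location Mechanisms with Predictions}
Consistency and robustness come from Lykouris and Vassilvitskii~\cite{LV}. They were brought to facility location by Agrawal et al.~\cite{ABG} and Xu and Lu~\cite{XL}, and to its randomized mechanisms by Balkanski et al.~\cite{BGS}. Our deterministic mechanism is the direct analogue of the Bounding Interval Mechanism of \cite{AGLZ}. The optimality argument in \cite{AGLZ} goes through the phantom mechanisms of Moulin~\cite{Moulin}. Distance-based preferences admit further, discontinuous strategyproof rules~\cite{MM}, so our lower bounds avoid characterizations altogether.

\section{Preliminaries}
Write $[t]=\{1,\dots,t\}$, and let $\B$ be the closed Euclidean unit ball of $\R^d$. There are $n\ge2$ agents, with location profile $\x=(x_1,\dots,x_n)\in\B^n$. A facility at $y\in\B$ gives an agent at $x$ the utility $u(y,x)=2-\|y-x\|$. A \emph{randomized mechanism} $f$ is a measurable map from profiles to distributions on $\B$. We also write $f(\x)$ for the random output. A \emph{deterministic mechanism} outputs a single point.

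\begin{definition}[Envy Ratio]
The envy ratio of $y$ on $\x$ is
\[
\ER(y,\x)=\frac{\max_i u(y,x_i)}{\min_i u(y,x_i)},
\]
where $0/0=1$ and $a/0=\infty$ for $a>0$. We put $\OPT(\x)=\min_{y\in\B}\ER(y,\x)$.
\end{definition}

The center gives every agent a utility in $[1,2]$, so $1\le\OPT(\x)\le2$. Moreover, $\OPT(\x)=1$ exactly when some point of $\B$ is equidistant from all agents. As in the analysis of \cite{AGLZ}, a lottery is evaluated by the expectation of its realized envy ratio.

\begin{definition}[Approximation Ratio]
The approximation ratio of $f$ is $\sup_{\x}\E[\ER(f(\x),\x)]/\OPT(\x)$.
\end{definition}

\begin{definition}[Strategyproofness]
A mechanism $f$ is strategyproof if, for all $\x$, $i$ and $x_i'$,
\[
\E\|f(\x)-x_i\|\le\E\|f(\x_{-i},x_i')-x_i\|.
\]
\end{definition}

Let $\rho^*(n,d)$ be the infimum of the approximation ratios of randomized strategyproof mechanisms. A \emph{learning-augmented} mechanism $f(\x,\hat y)$ also receives a prediction $\hat y\in\B$, and must be strategyproof for each fixed $\hat y$.

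\begin{definition}[Consistency and Robustness]
A mechanism $f$ is $\beta$-robust if $\E[\ER(f(\x,\hat y),\x)]\le\beta\,\OPT(\x)$ for all $\x$ and $\hat y$. It is $\gamma$-consistent if this inequality holds with $\gamma$ in place of $\beta$ whenever $\ER(\hat y,\x)=\OPT(\x)$.
\end{definition}

Every lower bound without predictions is also a lower bound on robustness. We use strategyproofness only through the following standard fact (see, e.g., \cite[Lemma 3.3]{GKSS}).

\begin{lemma}\label{lem:group}
Let $f$ be strategyproof.
\begin{enumerate}
\item[(a)] If $\x'$ arises from $\x$ by moving some agents who are all located at $z$, then $\E\|f(\x')-z\|\ge\E\|f(\x)-z\|$.
\item[(b)] If $f$ is deterministic and $f(\x)=y$, then moving any set of agents to $y$ leaves the output at $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), move the agents one at a time and apply strategyproofness at each step. For (b), an agent who has just moved to $y$ can obtain distance $0$ by reporting her old location. The output is therefore still $y$, and we repeat.
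\end{proof}

\section{Deterministic Mechanisms with Prediction}
Without a prediction, the bound that Ding et al.~\cite{DLC} proved on the line holds in every dimension.

\begin{proposition}\label{prop:det}
For all $n\ge2$ and $d\ge1$, the optimal approximation ratio of deterministic strategyproof mechanisms is $2$.
\end{proposition}
\begin{proof}
The center achieves $2$. Conversely, let $y$ be the output on a profile containing two antipodal unit vectors. One of them, say $e$, has $\|y-e\|\ge1$. By Lemma~\ref{lem:group}(b), the output on $(e,y,\dots,y)$ is still $y$. Its envy ratio is at least $2$, while the midpoint of $e$ and $y$ has envy ratio $1$.
\end{proof}

With a prediction, we keep the facility away from the boundary and otherwise follow the advice.

\begin{algorithm}[!htbp]
\caption{$\beta$-Bounding Ball Mechanism ($\beta$-BBM)}
\begin{algorithmic}[1]
\REQUIRE Profile $\x$, prediction $\hat y$, and parameter $\beta\ge2$.
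\ENSURE Facility location $f(\x,\hat y)$.
\STATE Set $R\leftarrow1-2/\beta$.
\STATE If $\|\hat y\|\le R$, return $\hat y$. Otherwise, return $R\hat y/\|\hat y\|$.
\end{algorithmic}
\end{algorithm}

Put $\sigma=2/\beta\in(0,1]$. Then \eqref{eq:gamma} reads $\Gamma(\beta)=2/(2-\sigma\sqrt{2-\sigma})$.

\begin{theorem}\label{thm:bbm}
$\beta$-BBM is anonymous, strategyproof, $\beta$-robust and $\Gamma(\beta)$-consistent. In fact, its output $y$ satisfies $\ER(y,\x)\le\Gamma(\beta)\,\ER(\hat y,\x)$ for every profile and every prediction.
\end{theorem}
\begin{proof}
The mechanism is constant, so it is anonymous and strategyproof.

\textbf{(Robustness).} All utilities lie in $[\sigma,2]$, so $\ER(y,\x)\le\beta$.

\textbf{(Consistency).} Write $\Gamma=\Gamma(\beta)$ and $p=\|\hat y\|$. We may assume that $p>R$, that the agents are not all co-located, and that $\ER(\hat y,\x)<\infty$. Let $\lambda=R/p$ and $\delta=p-R$, so that $y=\lambda\hat y$ and $\|y-\hat y\|=\delta$. An agent $x$ at distance $r$ from $\hat y$ has $\|x-y\|\ge|r-\delta|$, and
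\begin{align*}
\|x-y\|^2&=\lambda r^2+(1-\lambda)(\|x\|^2-\lambda p^2)\\
&\le\lambda r^2+(1-\lambda)(1-\lambda p^2)=:H(r)^2 .
\end{align*}
Hence $L(r)\le u(y,x)\le U(r)$, where $L(r)=2-H(r)$ and $U(r)=2-|r-\delta|$. The function $H$ is convex and nondecreasing, and
\[
H(\delta)^2=(1-R/p)(1-R^2)\le\sigma^2(2-\sigma),\qquad H(1+p)=1+R.
\]
In particular, $L>0$ on $[0,1+p]$.

We claim that $U\le\Gamma L$ on $[0,1+p]$. The difference $U-\Gamma L$ is increasing on $[0,\delta]$ and convex on $[\delta,1+p]$, so it suffices to check $\delta$ and $1+p$. At $\delta$ we have $U=2\le\Gamma L$. At $1+p$ we have $U=L=\sigma$. This proves the claim.

Let the agents nearest to and farthest from $y$ be at distances $r$ and $r'$ from $\hat y$, respectively. Then $\ER(y,\x)\le U(r)/L(r')$. If $r\ge r'$, this is at most $U(r)/L(r)\le\Gamma$. If $r<r'$, we use that $U(r)/(2-r)$ is nondecreasing on $[0,2)$ to get
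\[
\frac{U(r)}{L(r')}\le\frac{2-r}{2-r'}\cdot\frac{U(r')}{L(r')}\le\ER(\hat y,\x)\cdot\Gamma .\qedhere
\]
\end{proof}

In dimension two or more, no deterministic mechanism improves on this trade-off for large populations.

\begin{theorem}[Optimality]\label{thm:detlb}
Let $d\ge2$, $\beta\ge2$ and $\eps>0$. For all sufficiently large $n$, no deterministic strategyproof mechanism is both $\beta$-robust and $(\Gamma(\beta)-\eps)$-consistent.
\end{theorem}
\begin{proof}
Let $f$ be $\beta$-robust and $\gamma$-consistent, and fix a unit vector $e$ as the prediction. Take $0<\delta<\sigma/2$ and a finite $\delta$-net $Z\subset\B$ of the ball. Suppose $n\ge|Z|$, and let $y$ be the output on a profile containing every point of $Z$. By Lemma~\ref{lem:group}(b), the output on $(z,y,\dots,y)$ is $y$ for each $z\in Z$, where we list first the agent who stays at $z$.

First choose $z$ with $\|z-y\|\ge1+\|y\|-\delta$. This profile has optimum $1$, so robustness gives $2/(1-\|y\|+\delta)\le\beta$. Thus $\|y\|\le1-\sigma'$, where $\sigma'=\sigma-\delta>\delta$. Consequently, $r=\|y-e\|$ lies in $[\sigma',2-\sigma']$.

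Write $y=e+r(-\cos\phi\,e+\sin\phi\,w)$, with $\phi\in[0,\pi/2)$ and a unit vector $w\perp e$. Such a $w$ exists because $d\ge2$. Let $\psi=\arccos(r/2)$ and
\[
x^*=e+r(-\cos\psi\,e-\sin\psi\,w).
\]
Then $\|x^*\|=1$ and $\|x^*-e\|=r$. Seen from $e$, the points $x^*$ and $y$ make the angle $\phi+\psi\in[\psi,\pi)$. Therefore
\[
\|x^*-y\|\ge r\sqrt{2-2\cos\psi}=r\sqrt{2-r}\ge\sigma'\sqrt{2-\sigma'}.
\]
The last step holds because $r^2(2-r)$ is unimodal on $[0,2]$ and $\sigma'\le1$.

Now choose $z\in Z$ within $\delta$ of $x^*$. Let $y'$ be the point on the ray from $e$ through $y$ with $\|y'-e\|=\|z-e\|$. Then $\|y'-y\|\le\delta$, so $y'\in\B$. On the profile $(z,y',\dots,y')$, the prediction $e$ has envy ratio $1$ and is therefore correct. The agents at $y'$ could all report $y$, so by Lemma~\ref{lem:group}(a) the output is within $\delta$ of $y'$. Hence
\[
\gamma\ge\frac{2-\delta}{2-\sigma'\sqrt{2-\sigma'}+3\delta}.
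\]
The right-hand side tends to $\Gamma(\beta)$ as $\delta\to0$.
\end{proof}

The bound does not depend on there being several optimal locations. For each $z\in Z$ with $0<\|z-e\|<2$, we may add $d$ agents at distance $\|z-e\|$ from $e$ who form an affinely independent set with $z$. Keeping them in the last profile makes $e$ the unique optimum and does not lower the envy ratio of the output.

\section{Randomized Mechanisms}
\subsection{Randomized Mechanisms without Prediction}
The center is at its worst when one agent stands on it and another stands on the boundary. In high dimension, a random step away from the center costs the first agent more than it costs the second.

\begin{algorithm}[!htbp]
\caption{$h$-Sphere Constant Mechanism}
\begin{algorithmic}[1]
\REQUIRE Profile $\x$ and parameter $h\in[0,1]$.
\ENSURE Random facility location $f(\x)$.
\STATE Draw $\omega$ uniformly from the unit sphere of $\R^d$, and return $h\omega$.
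\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sphere}
The $\frac34$-Sphere Constant Mechanism is anonymous and strategyproof, and its approximation ratio is at most $\frac53+12\sqrt{2\ln(2n)/d}$.
\end{theorem}
\begin{proof}
Only the ratio needs proof. Let $\xi=\max_i|\ip{\omega}{x_i}|$. Each $\ip{\omega}{x_i}$ is subgaussian with variance proxy $1/d$, so the usual maximal inequality gives $\E\xi\le\sqrt{2\ln(2n)/d}$. Every squared distance to the facility lies in $[\frac9{16}-\frac32\xi,\ \frac{25}{16}+\frac32\xi]$. The largest and smallest utilities therefore satisfy $u_{\max}\le\frac54+2\xi$ and $u_{\min}\ge\frac34-\frac35\xi$. Since also $u_{\min}\ge\frac14$,
\[
\frac{u_{\max}}{u_{\min}}-\frac53=\frac{u_{\max}-\frac53u_{\min}}{u_{\min}}\le12\xi .
\]
Take expectations and use $\OPT(\x)\ge1$.
\end{proof}

This mechanism places the facility almost orthogonally to the agents. Our main theorem shows that every strategyproof mechanism can be forced to do the same. Let $P_F$ denote orthogonal projection onto a subspace $F$. A profile is \emph{$\eps$-close} to a set $K$ if every agent is within $\eps$ of a point of $K$, and every point of $K$ is within $\eps$ of an agent.

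\begin{theorem}[Orthogonality]\label{thm:main}
For every $m\ge1$ and $\eps\in(0,\frac12]$, there are constants $D=D(m,\eps)$ and $C=C(m,\eps)$ with the following property. Let $d\ge D$, let $K\subset\B$ be a finite set containing the origin, and let $F\subset\R^d$ be an $m$-dimensional subspace. For every strategyproof mechanism $f$ with $n\ge C|K|$ agents, there are an orthogonal map $Q$ and a profile $\x$ such that $\x$ is $\eps$-close to $QK$ and
\[
\E\,\|P_{QF}\,f(\x)\|^2\le\eps^2 .
\]
For $m=1$, one can take $D=O(\eps^{-10})$ and $\ln C=O(\eps^{-11})$.
\end{theorem}

Taking $F$ to be the span of $K$ gives the statement in the introduction. The theorem also applies when $K$ spans all of $\R^d$, and we use it in that way below.

\begin{proof}[Proof Sketch]
We place many agents, called witnesses, on a tiny sphere around the origin. They barely change the set of occupied locations. Since witnesses can pose as new agents anywhere, adding agents to the profile cannot appreciably bring the facility closer to any witness. After averaging over rotations, we may also treat the mechanism as rotation-equivariant.

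Let $F$ be spanned by a unit vector $a$. In one round, we choose a fresh direction $v$ and replace the configuration by two copies of itself, rotated by $\theta$ and $-\theta$ in the plane of $a$ and $v$. Either copy can be viewed as the old configuration, with the other one added to it. So, up to small errors, a witness at angle $\alpha$ from $a$ now pays at least what witnesses at angles $\alpha\pm\theta$ paid before.

After $\pi/(2\theta)$ rounds, the witnesses in directions $a$ and $-a$ both pay at least what a perpendicular witness paid at the start. By strict concavity of the square root, a perpendicular witness now pays more than their average, by an amount proportional to $\E\ip{f(\x)}{a}^2$. Distances are bounded, so this surplus must be small in one of many consecutive phases.

It remains to keep the profile close to $K$. In $T$ rounds, the argument turns the witnesses through a total angle of $T\theta$. The configuration moves by only $O(\sqrt T\theta)$, because the fresh directions are orthogonal. We make the first quantity large and the second one small. The full proof is in Appendix~\ref{app:main}.
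\end{proof}

To obtain a lower bound from Theorem~\ref{thm:main}, we need a configuration that admits perfect equality, but not at any point of a certain hyperplane.

\begin{lemma}\label{lem:transfer}
Let $e$ be a unit vector, and let $K\subset\B$ be a finite set containing the origin whose points are all equidistant from some $c\in\B$. Suppose that $\lambda\in[1,2]$ and that $\ER(y,K)\ge\lambda$ for all $y\in\B$ with $y\perp e$. If $d\ge D(1,\eps)$ and $n\ge C(1,\eps)|K|$, then $\rho^*(n,d)\ge\lambda-28\eps$.
\end{lemma}
\begin{proof}
Given $f$, take $Q$ and $\x$ from Theorem~\ref{thm:main}, with $F$ spanned by $e$. The common distance from $c$ to $K$ is $\|c\|\le1$, so $\OPT(\x)\le\ER(Qc,\x)\le\frac{1+\eps}{1-\eps}$.

Fix $y\in\B$ and put $t=|\ip{y}{Qe}|$. Replacing $\x$ by $QK$, and $y$ by its projection onto $(Qe)^\perp$, changes each extreme utility by at most $\eps+t$. The extreme utilities of $y$ on $\x$ therefore satisfy $u_{\max}-\lambda u_{\min}\ge-3(\eps+t)$. If $u_{\min}\ge\frac14$, it follows that
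\[
\ER(y,\x)\ge\lambda-12(\eps+t).
\]
If $u_{\min}<\frac14$, the same bound holds: some agent is within $\eps$ of the origin, so $u_{\max}\ge\frac12$ and $\ER(y,\x)\ge2$. For $y=f(\x)$ we have $\E t\le\eps$. The approximation ratio is thus at least $(\lambda-24\eps)\frac{1-\eps}{1+\eps}\ge\lambda-28\eps$.
\end{proof}

We also use a classical covering bound~\cite{Wyner}. For fixed $s\in(0,1)$, there is a set of at most $(1-s^2)^{-k/2}e^{o(k)}$ unit vectors in $\R^k$ such that every unit vector has inner product at least $s$ with one of them.

\begin{theorem}\label{thm:tight}
The optimal randomized approximation ratio satisfies the following.
\begin{enumerate}
\item[(a)] For all $n$ and $d$,
\[
\tfrac53-O\bigl(\min\{d,\ln n\}^{-1/11}\bigr)\le\rho^*(n,d)\le\tfrac53+O\bigl(\sqrt{\ln n/d}\bigr).
\]
In particular, $\rho^*(n,d)\to\frac53$ if $n\to\infty$ and $\ln n=o(d)$.
\item[(b)] If $n\ge(5/4)^d$, then $2-O(d^{-1/11})\le\rho^*(n,d)\le2$.
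\item[(c)] For every $\kappa>0$ there is $c_\kappa>0$ such that $\rho^*(n,d)\ge\frac53+c_\kappa$ whenever $d$ is large enough and $n\ge e^{\kappa d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:sphere} and Proposition~\ref{prop:det}. For the lower bounds, fix a unit vector $e$. Let $y\in\B$ be orthogonal to $e$, and put $h=\|y\|$.

\textbf{(a).} Take $K=\{0,e\}$ and $c=e/2$. The Cauchy--Schwarz inequality gives $4+3h\le5\sqrt{1+h^2}$, which rearranges to
\begin{equation}\label{eq:53}
\ER(y,K)=\frac{2-h}{2-\sqrt{1+h^2}}\ge\frac53 .
\end{equation}
Apply Lemma~\ref{lem:transfer} with $\eps$ a sufficiently large constant multiple of $\min\{d,\ln n\}^{-1/11}$. If this exceeds $\frac12$, the claim is trivial.

\textbf{(b).} Let $N_s$ be a covering set as above for the hyperplane $e^\perp$, and put
\[
K_s=\{0\}\cup\bigl\{\tfrac12e+\tfrac{\sqrt3}2v:v\in N_s\bigr\}.
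\]
All these points lie in $\B$, at distance $1$ from $c=e$. Some $v\in N_s$ has $\ip{v}{-y}\ge sh$, so
\begin{equation}\label{eq:rich}
\ER(y,K_s)\ge\frac{2-h}{2-\sqrt{1+h^2+\sqrt3\,sh}} .
\end{equation}
Take $s=0.58>1/\sqrt3$. Then the square root is at least $1+h/2$, and the right-hand side is at least $2$. Since $(1-s^2)^{-1/2}<1.23$, we have $|K_s|\le1.24^d$ for large $d$. Let $\eps$ be a sufficiently large constant multiple of $d^{-1/11}$. Then $D(1,\eps)\le d$ and $C(1,\eps)\le(1.25/1.24)^d$, so Lemma~\ref{lem:transfer} applies with $\lambda=2$.

\textbf{(c).} Choose $s>0$ with $(1-s^2)^{-1/2}<e^\kappa$. The right-hand side of \eqref{eq:rich} is continuous on $[0,1]$. It equals $2$ at $h=0$, and by \eqref{eq:53} it exceeds $\frac53$ for $h>0$. Its minimum $\lambda$ therefore lies in $(\frac53,2]$. Apply Lemma~\ref{lem:transfer} with the fixed value $\eps=(\lambda-\frac53)/56$. For large $d$ we have $C(1,\eps)|K_s|\le e^{\kappa d}$, as required.
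\end{proof}

\paragraph{Other Fairness Notions}
Theorem~\ref{thm:main} applies equally to other objectives. Call a continuous function $I(p,q)$ on $0\le p\le q\le2$ a \emph{range index} if it is nonincreasing in $p$, nondecreasing in $q$, and satisfies $I(p,p)=1$. We evaluate it at the smallest and largest distance from the facility to an agent. One example is the envy ratio $g(p)/g(q)$ for a positive, continuous, decreasing utility function $g$. Another is $1+q-p$, which is minimax envy~\cite{CFT} plus one.

\begin{corollary}\label{cor:index}
Let $I$ be a range index, and put $I^*=\min_{h\in[0,1]}I(h,\sqrt{1+h^2})$. If $n\to\infty$ and $\ln n=o(d)$, then the optimal approximation ratio of randomized strategyproof mechanisms for $I$ tends to $I^*$, and their optimal additive error tends to $I^*-1$. A Sphere Constant Mechanism attains both limits.
\end{corollary}

For minimax envy, the minimum is at $h=1$ and the additive error is $\sqrt2-1$. The profile in Proposition~\ref{prop:det} shows that deterministic mechanisms have additive error at least $1$. Theorem~\ref{thm:main} with $K=\{0,e\}$ also gives the lower bound $2-o(1)$ for maximum cost in the ball, though at a much slower rate than \cite{HI,BT} obtain in $\R^d$.

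\subsection{Randomized Mechanisms with Prediction}
From \eqref{eq:gamma}, $\beta$-BBM has consistency at most $1+2\sqrt2/\beta$ for every $\beta\ge2$. In dimension two or more, randomization can improve only the constant in this bound. In particular, perfect consistency rules out bounded robustness.

\begin{theorem}\label{thm:randpred}
Let $d\ge2$ and $n\ge4$. If a randomized strategyproof mechanism is $\gamma$-consistent and $\beta$-robust with $\beta<\infty$, then $(\gamma-1)\beta\ge\frac1{64}$.
\end{theorem}
\begin{proof}
Let $e$ and $v$ be orthonormal, and fix the prediction $e$. For $y\in\B$, write $t(y)=1-\ip{y}{e}\ge0$. Let $\x$ have one agent at each of the points $-\frac18e\pm\frac{\sqrt{63}}8v$, and all other agents at $z=-\frac12e$. Every agent is at distance $\frac32$ from $e$, so the prediction is correct and $\OPT(\x)=1$.

The mean squared distance from $y$ to the first two agents exceeds $\|y-z\|^2$ by exactly $\frac34t(y)$. Distances are at most $2$, so the largest and smallest distances differ by at least $\frac3{16}t(y)$. Hence $\ER(y,\x)\ge1+\frac3{32}t(y)$. For $Y=f(\x,e)$, consistency now gives $\E\,t(Y)\le\frac{32}3(\gamma-1)$.

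Form $\x'$ by moving one agent from $z$ to $-e$ and another from $z$ to the origin. Let $Y'=f(\x',e)$. Every $y\in\B$ has $\|y-z\|^2\le\frac94-t(y)$, and so
\[
\tfrac32-t(y)\le\|y-z\|\le\tfrac32-\tfrac13t(y).
\]
Lemma~\ref{lem:group}(a) therefore gives $\E\,t(Y')\le3\,\E\,t(Y)\le32(\gamma-1)$. The agent at $-e$ has utility at most $t(Y')$, and the agent at the origin has utility at least $1$. By Jensen's inequality and $\OPT(\x')\le2$,
\[
2\beta\ge\E\Bigl[\frac1{t(Y')}\Bigr]\ge\frac1{32(\gamma-1)} .\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}
In a high-dimensional ball, constant mechanisms are asymptotically optimal for the envy ratio both when $n\to\infty$ with $\log n=o(d)$ and when $n\ge(5/4)^d$. The optimal ratios are $\frac53$ and $2$. The reason is a general restriction that strategyproofness places on where the facility can go. With predictions, a constant mechanism also attains the exact deterministic trade-off for large populations in every dimension $d\ge2$.

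Several questions remain. For $n=e^{\kappa d}$ with small fixed $\kappa>0$, we show that the optimal ratio stays above $\frac53$, but we do not determine it. The constants in Theorem~\ref{thm:main} are very large, so it says nothing about the line or the plane. We know the randomized trade-off with predictions only up to a constant factor in $\gamma-1$. Finally, it would be useful to have an orthogonality theorem for other domains, such as the simplex of budget allocations.

\appendix
\section{Omitted Proofs for Section 4}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Parameters}
The construction has $J$ phases, each consisting of $b$ rounds. Set
\[
J=\lceil18m/\eps^4\rceil,\quad b=\lceil5J/\eps^2\rceil,\quad T=Jb,\quad\theta=\frac\pi{2b},\quad D=m(2T+1).
\]
Choose an orthonormal basis $a_1,\dots,a_m$ of $F$. Extend it to an orthonormal system by vectors $v_{i,\ell}$, for $i\in[m]$ and $\ell\in[2T]$. Let $V$ be the $D$-dimensional span of this system. Let $G$ be the group of orthogonal maps of $\R^d$ that fix $V^\perp$ pointwise.

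Let $\Sigma$ be the sphere of radius $\eps$ in $V$, centered at the origin. Let $W\subset\Sigma$ be a $\frac1{4T}$-net of $\Sigma$. By the standard volume bound, we can take $|W|\le(1+8T)^D$. Put
\[
M=2^T|K|,\qquad L=4TM,\qquad C=2^T\bigl(1+4T(1+8T)^D\bigr).
\]
Then $n\ge M+L|W|$. For $m=1$, both $T$ and $D$ are $O(\eps^{-10})$, and $\ln C=O(\eps^{-10}\ln(1/\eps))=O(\eps^{-11})$.

\paragraph{Witnesses}
Let $A$ be a multiset of at most $M$ points of $\B$. Draw $Q$ from the Haar probability measure on $G$. Independently, draw counts $k=(k_w)_{w\in W}$ uniformly from $[L]^W$. Form a profile with agents at the points of $QA$, with $k_w$ further agents at each $w\in W$, and with all remaining agents at the origin. List the agents in uniformly random order, and call the result $\x(A,Q,k)$. Define
\[
Y_A=Q^{-1}f(\x(A,Q,k))\in\B,\qquad g_A(z)=\E\|Y_A-z\|.
\]

\begin{lemma}\label{lem:witness}
Let $A$ and $A'$ be multisets of at most $M$ points of $\B$.
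\begin{enumerate}
\item[(a)] For all $R\in G$ and $z\in\R^d$, we have $g_{RA}(z)=g_A(R^{-1}z)$.
\item[(b)] If $A$ is a sub-multiset of $A'$ and $z\in\Sigma$, then $g_{A'}(z)\ge g_A(z)-1/T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $Y_{RA}=R\,(QR)^{-1}f(\x(A,QR,k))$. Since $QR$ is Haar distributed, $Y_{RA}$ has the same law as $RY_A$.

For (b), condition on $Q$ and choose $w\in W$ within $\frac1{4T}$ of $Qz$. Let
\[
\varphi(A,k)=\E\|f(\x(A,Q,k))-w\|\in[0,2],
\]
where the expectation is over the order of the agents and the coins of $f$. Put $q=|A'|-|A|\le M$.

Suppose that $k_w>q$, and let $k'$ be $k$ with $k_w$ lowered by $q$. Move $q$ of the $k_w$ witnesses at $w$ to the points of $Q(A'\setminus A)$. This turns $\x(A,Q,k)$ into a profile distributed as $\x(A',Q,k')$. Lemma~\ref{lem:group}(a) gives $\varphi(A',k')\ge\varphi(A,k)$. The map $k\mapsto k'$ is injective, and $k_w\le q$ has probability $q/L$. Therefore
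\[
\E_k\,\varphi(A',k)\ge\E_k\,\varphi(A,k)-\frac{2q}L\ge\E_k\,\varphi(A,k)-\frac1{2T}.
\]
Replacing $w$ by $Qz$ on both sides loses at most another $\frac1{2T}$. Now average over $Q$.
\end{proof}

\paragraph{Doubling the Configuration}
Let $R_\ell(\phi)\in G$ rotate each of the $m$ planes spanned by $a_i$ and $v_{i,\ell}$ through the angle $\phi$, sending $a_i$ to $\cos\phi\,a_i+\sin\phi\,v_{i,\ell}$. It fixes the orthogonal complement of these planes. Draw $\ell_1,\dots,\ell_T$ uniformly from $[2T]$ without replacement. Define the multisets
\[
A_0=K,\qquad A_t=R_{\ell_t}(\theta)A_{t-1}\uplus R_{\ell_t}(-\theta)A_{t-1}\quad(t\in[T]).
\]
Each has at most $M$ points.

\begin{lemma}\label{lem:close}
For every $t\le T$ and all outcomes of the random choices, the profile $\x(A_t,Q,k)$ is $\eps$-close to $QK$.
\end{lemma}
\begin{proof}
The multiset $A_t$ is the union of the sets $UK$, over all products
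\[
U=R_{\ell_t}(\pm\theta)\cdots R_{\ell_1}(\pm\theta).
\]
Each such $U$ preserves the mutually orthogonal subspaces $V_i$ spanned by $a_i,v_{i,\ell_1},\dots,v_{i,\ell_t}$, and fixes their common orthogonal complement. The indices $\ell_j$ are distinct, so only one factor changes the $v_{i,\ell_j}$-coordinate. It follows that
\[
\ip{Ua_i}{a_i}=\cos^t\theta,\qquad\ip{Uv_{i,\ell_j}}{v_{i,\ell_j}}=\cos\theta .
\]
On $V_i$, the squared Frobenius norm of $U-\mathrm{Id}$ is thus
\[
2\operatorname{tr}(\mathrm{Id}-U)=2(1-\cos^t\theta)+2t(1-\cos\theta)\le2T\theta^2=\frac{\pi^2J}{2b}\le\eps^2 .
\]
Hence $U-\mathrm{Id}$ has operator norm at most $\eps$ on $\R^d$, and $QA_t$ is $\eps$-close to $QK$. All other agents are within $\eps$ of the origin, which belongs to $QK$.
\end{proof}

\paragraph{The Potential}
Write $Y_t=Y_{A_t}$. Expectations involving $Y_t$ include the choice of $\ell_1,\dots,\ell_t$. Fix $i\in[m]$, and define
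\begin{align*}
z_\ell(\alpha)&=\eps(\cos\alpha\,a_i+\sin\alpha\,v_{i,\ell})\in\Sigma,\\
S_\alpha(y)&=\|y\|^2+\eps^2-2\eps\cos\alpha\,\ip{y}{a_i},\\
\Phi_t(\alpha)&=\E\sqrt{S_\alpha(Y_t)} .
\end{align*}
We use the following elementary estimate. For $S>0$ and $|\zeta|\le S$,
\begin{equation}\label{eq:sqrt}
\sqrt S-\frac{\zeta^2}{2S^{3/2}}\le\frac{\sqrt{S+\zeta}+\sqrt{S-\zeta}}2\le\sqrt S-\frac{\zeta^2}{8S^{3/2}} .
\end{equation}
Indeed, with $\tau=\zeta/S$, the square of the middle term is $S(1+\sqrt{1-\tau^2})/2$. This lies between $S(1-\tau^2/2)$ and $S(1-\tau^2/4)$, and taking square roots gives \eqref{eq:sqrt}.

Let $\bar d_\ell(y,\alpha)$ be the mean of the distances from $y$ to $z_\ell(\alpha)$ and $z_\ell(-\alpha)$. The squares of these distances are $S_\alpha(y)\mp\zeta_\ell$, where $\zeta_\ell=2\eps\sin\alpha\,\ip{y}{v_{i,\ell}}$. Concavity gives
\begin{equation}\label{eq:up}
\bar d_\ell(y,\alpha)\le\sqrt{S_\alpha(y)} .
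\end{equation}
For a bound in the other direction, put $y'=y-\eps\cos\alpha\,a_i$. Then $S_\alpha(y)=\|y'\|^2+\eps^2\sin^2\alpha$. By Bessel's inequality and the AM--GM inequality,
\[
\sum_\ell\zeta_\ell^2\le4\eps^2\sin^2\alpha\,\|y'\|^2\le S_\alpha(y)^2 .
\]
Also $S_\alpha(y)\le4$ for $y\in\B$. So for any set $\Lambda\subset[2T]$ of at least $T$ indices, the left inequality in \eqref{eq:sqrt} gives
\begin{equation}\label{eq:down}
\frac1{|\Lambda|}\sum_{\ell\in\Lambda}\bar d_\ell(y,\alpha)\ge\sqrt{S_\alpha(y)}-\frac{\sqrt{S_\alpha(y)}}{2T}\ge\sqrt{S_\alpha(y)}-\frac1T .
\end{equation}
When $S_\alpha(y)=0$, this bound is trivial.

\begin{lemma}\label{lem:step}
For all $t\in[T]$, $\alpha\in\R$ and $\phi\in\{\theta,-\theta\}$,
\[
\Phi_t(\alpha)\ge\Phi_{t-1}(\alpha-\phi)-\frac2T .
\]
\end{lemma}
\begin{proof}
Condition on $\ell_1,\dots,\ell_t$, and write $\ell=\ell_t$. Both $R_\ell(\phi)A_{t-1}$ and $R_\ell(-\phi)A_{t-1}$ are sub-multisets of $A_t$. Moreover, $R_\ell(\phi)^{-1}z_\ell(\alpha)=z_\ell(\alpha-\phi)$. Applying Lemma~\ref{lem:witness} once to each copy, we obtain
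\begin{align*}
g_{A_t}(z_\ell(\alpha))&\ge g_{A_{t-1}}(z_\ell(\alpha-\phi))-1/T,\\
g_{A_t}(z_\ell(-\alpha))&\ge g_{A_{t-1}}(z_\ell(-\alpha+\phi))-1/T.
\end{align*}
Average these two inequalities, and take the expectation over $\ell_1,\dots,\ell_t$. By \eqref{eq:up}, the left side is at most $\Phi_t(\alpha)$. Given $\ell_1,\dots,\ell_{t-1}$, the multiset $A_{t-1}$ is fixed, and $\ell_t$ is uniform on a set of at least $T$ indices. By \eqref{eq:down}, the right side is at least $\Phi_{t-1}(\alpha-\phi)-2/T$.
\end{proof}

\paragraph{Completing the Proof}
For $0\le j\le J$, let
\[
\Psi_j=\Phi_{jb}(\pi/2)=\E\sqrt{\|Y_{jb}\|^2+\eps^2}\in[\eps,1+\eps].
\]
Recall that $b\theta=\pi/2$. For $j\in[J]$, apply Lemma~\ref{lem:step} $b$ times with $\phi=-\theta$ starting from $\alpha=0$, and $b$ times with $\phi=\theta$ starting from $\alpha=\pi$. This gives
\[
\min\{\Phi_{jb}(0),\Phi_{jb}(\pi)\}\ge\Psi_{j-1}-\frac2J .
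\]
Next, apply the right inequality in \eqref{eq:sqrt} with $S=\|Y_{jb}\|^2+\eps^2\le2$ and $\zeta=2\eps\ip{Y_{jb}}{a_i}$. Since $2\cdot2^{3/2}<6$,
\[
\Psi_j\ge\frac{\Phi_{jb}(0)+\Phi_{jb}(\pi)}2+\frac{\eps^2}6\,\E\ip{Y_{jb}}{a_i}^2 .
\]
Combining the two bounds and summing over the phases yields
\[
\frac{\eps^2}6\sum_{j=1}^J\E\ip{Y_{jb}}{a_i}^2\le\Psi_J-\Psi_0+2\le3 .
\]
The random variables $Y_t$ do not depend on $i$, so we may also sum over $i\in[m]$. Some $j\in[J]$ therefore satisfies
\[
\E\|P_FY_{jb}\|^2\le\frac{18m}{J\eps^2}\le\eps^2 .
\]
Fix outcomes of the indices $\ell_t$, the map $Q$, the counts $k$ and the order of the agents for which the conditional expectation is at most $\eps^2$. Let $\x$ be the resulting profile. Since $\|P_FQ^{-1}y\|=\|P_{QF}y\|$, we have $\E\|P_{QF}f(\x)\|^2\le\eps^2$. By Lemma~\ref{lem:close}, $\x$ is $\eps$-close to $QK$. \qed

\subsection{Proof of Corollary~\ref{cor:index}}
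\begin{proof}
The function $I$ is bounded, uniformly continuous, and at least $1$.

For the upper bounds, run the $h$-Sphere Constant Mechanism with a minimizing $h$. With $\xi$ as in Theorem~\ref{thm:sphere}, all squared distances lie in $[h^2-2\xi,\ 1+h^2+2\xi]$, and $\E\xi\to0$ uniformly over profiles. By monotonicity and uniform continuity, the expected index is at most $I^*+o(1)$. The optimum is at least $1$.

For the lower bounds, fix $\eps$ and apply Theorem~\ref{thm:main} with $K=\{0,e\}$ and $F$ spanned by the unit vector $e$. On the resulting profile, the location $Qe/2$ has index at most $I(\frac12-\eps,\frac12+\eps)$, which tends to $1$ as $\eps\to0$. For an output $y$, let $t=|\ip{y}{Qe}|$, and let $h\in[0,1]$ be the norm of the projection of $y$ onto $(Qe)^\perp$. The smallest and largest distances are within $\eps+t$ of $h$ and $\sqrt{1+h^2}$, respectively. Since $\E t\le\eps$, the expected index is at least $I^*$ minus a quantity that depends only on $I$ and $\eps$ and vanishes as $\eps\to0$. Letting $\eps\to0$ proves both lower bounds.
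\end{proof}

\end{document}
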